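# The Probability of a Generalized Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for choice bandits assume a *generalized Condorcet winner* (GCW): an arm that is the most popular one in every choice set of at most $k$ arms containing it. For $k=2$, the probability that such an arm exists in a random population is a classical quantity in voting theory. We study it for all $k$, when $m$ consumers rank $n$ arms independently and uniformly at random. We determine the log-probability that a given arm is a GCW up to absolute constants, for all $n$, $m$ and $k$. When all sets are allowed it has four regimes, and in one of them its order does not depend on $n$. We also find exact exponents in the two classical limits. For a large population, a GCW exists with probability $n^{1-c_k+o(1)}$, where $c_k=(k+(k-2)\sqrt{2k-1})^2/(k(k-1))$. For a fixed population with $8\le m<k$, the probability is $\Theta(n^{2-\min_t(t+m/t)})$, with $t$ ranging over positive integers. Finally, we find a threshold for restoring a GCW by discarding arms. In a large population, almost all arms can be kept if $k\le3$, and almost all must be discarded if $k\ge4$.

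## 1 Introduction

Much of the theory of dueling bandits assumes a Condorcet winner, an arm that beats each other arm in a pairwise comparison. A standard way to measure the strength of this assumption is to ask how often it holds under *impartial culture*, where $m$ consumers have independent, uniformly random rankings of the $n$ arms. For a large population the answer is $n^{-1+o(1)}$ [4].

Agarwal, Johnson and Agarwal [1] extended dueling bandits to *choice bandits*, where the learner offers up to $k$ arms and sees which one is chosen. Their algorithm and their regret both rest on a generalized Condorcet winner (GCW). They show that a GCW exists in every random utility model with i.i.d. noise and a unique best arm. Their real-data models, however, are built from finite collections of preference orders, and for each dataset they first select a subset of arms among which a GCW exists. This suggests two questions. How often does a collection of rankings have a GCW? If it has none, how many arms must be discarded to obtain one?

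We study both questions under impartial culture. Our main result is a formula, tight up to constants in the exponent, that holds for all $n$, $m$ and $k$ (Theorem 1). We complement it with exact exponents for large populations (Theorem 2) and for fixed populations (Theorem 3). For example, moving from pairs to triples changes the large-population probability from $n^{-1+o(1)}$ to $n^{-4/3-\sqrt5+o(1)}$. For the second question, the answer changes abruptly between $k=3$ and $k=4$ (Theorem 4).

The main challenge is the presence of *spoilers*. When $k=2$, the comparisons of an arm with its rivals are independent once that arm's utilities are fixed. When $k\ge3$, a rival can be accompanied by other arms that take the candidate's supporters and leave the rival's alone. This produces up to exponentially many dependent constraints. We bound the probability from above by searching for spoilers one at a time, and from below by planting supporters at every scale of set size.

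**Related Work.** We know of no earlier asymptotic results on the probability of a GCW for $k\ge3$.

1. For *Condorcet winners*, the large-population limit is a Gaussian orthant probability [3], whose decay in $n$ was found by May [4]. Sauermann [5] proved that with $2r-1$ voters the probability is asymptotic to a constant times $n^{-(r-1)/r}$. Caizergues et al. [6] treat large electorates under other distributions.
2. A *super Condorcet winner*, introduced by Durand [7], has an above-average share in every set. Durand, de Panafieu and Perarnau [8] derive its large-population probability for a given number of candidates, and apply this to the manipulability of instant-runoff voting. Our results show that this probability is $e^{-\Theta(n)}$, and they also cover every finite population.
3. Saari [9] showed that plurality outcomes on different sets can be prescribed arbitrarily, which settles what is *possible*. Haddenhorst et al. [2] study the sample complexity of *identifying* a GCW.
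4. Among our *techniques*, the Gaussian maximum in Appendix D is of the kind studied in generalized random energy models [10, 11]. Lemma 4 uses rejection sampling in the spirit of [12], and Lemma 5 uses the grouping device from bin packing [13]. Lemma 1 adapts the mechanism behind Sauermann's exponent.

**Organization.** Section 2 defines the model. Section 3 gives the general formula, Section 4 the exact exponents, and Section 5 the result on discarding arms. Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem Setup and Preliminaries

There are $n$ arms, $m\ge1$ consumers, and a size parameter $2\le k\le n$. Consumer $v$ has utility $U_{v,i}$ for arm $i$, and all utilities are independent and uniform on $[0,1]$. Let $N_{i|S}$ be the number of consumers whose favorite arm in $S$ is $i$. The resulting choice model is $P_{i|S}=N_{i|S}/m$. For complete rankings, this is how [1] extracts a choice model from data.

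**Definition 1** (Winners). *Arm $a$ is a $k$-GCW if $P_{a|S}>P_{b|S}$ whenever $a,b\in S$, $b\ne a$ and $|S|\le k$. It is a $k$-super Condorcet winner ($k$-SCW) if $P_{a|S}>1/|S|$ whenever $a\in S$ and $2\le|S|\le k$.*

A $k$-GCW is a $k$-SCW, and a $k$-SCW is a Condorcet winner. Each is therefore unique when it exists.

**Example 1.** *Suppose two consumers rank $2\succ1\succ3$, two rank $3\succ1\succ2$, and one ranks $1\succ2\succ3$. Arm 1 is a Condorcet winner, but $P_{1|\{1,2,3\}}=1/5$. There is no 3-SCW and no 3-GCW.*

**Connection with Regret.** Relative to an arm $a$, the regret of [1] simplifies to
$$r(S)=|S\cup\{a\}|\,P_{a|S\cup\{a\}}-1 .$$
Thus $a$ is an $n$-SCW exactly when every choice set other than $\{a\}$ has positive regret.

**Notation.** Let $G(n,m,k)$ and $H(n,m,k)$ be the probabilities that a $k$-GCW and a $k$-SCW exist. Then $G\le H$, and the corresponding probabilities for a given arm are $G/n$ and $H/n$. We write $m=\infty$ for the limit $m\to\infty$, which exists by the central limit theorem (Appendix D). Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors.

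## 3 A General Formula

**Theorem 1.** *Let $2\le k\le n$ and $m\ge1$. Put $s=\min\{k,\sqrt m\}$ and $L=\log(en/s)$. Then*
$$\log\frac n{G(n,m,k)}\asymp\min\Big\{kL,\ \ \sqrt m\,L^{3/2},\ \ \sqrt m\,L+m\log m\Big\},\qquad \log\frac n{H(n,m,k)}\asymp sL .$$

**Discussion.** If $m\ge k^2$, a given arm is a winner of either kind with probability $(en/k)^{-\Theta(k)}$. In particular, $G(n,\infty,n)$ and $H(n,\infty,n)$ are both $e^{-\Theta(n)}$ as $n\to\infty$. For smaller populations the two notions separate. When $k=n$, the regimes for the GCW are as follows.

| Number of consumers $m$ | Order of $\log(n/G)$ |
|---|---|
| up to $(\log n)^2/(\log\log n)^2$ | $\sqrt m\,\log n$ |
| from there to $(\log n)^3/(\log\log n)^2$ | $m\log m$ |
| from there to $n^2$ | $\sqrt m\,\log^{3/2}(en/\sqrt m)$ |
| beyond $n^2$ | $n$ |

**Proof Ideas.** The three terms correspond to three ways of winning.

- The arm has a surplus of strong supporters at each scale of set size up to $k$.
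- It has such a surplus up to size $\sqrt{mL}$, and order $\sqrt{mL}$ consumers rank it first. In larger sets, no rival gets that many votes.
- About $\sqrt m$ consumers rank it first, and everyone else ranks it so high that no rival is preferred to it by $\sqrt m$ consumers.

For the converse, we construct a set in which the arm loses. The probability that the construction fails is, up to constants in the exponent, at most that of the likeliest of these three events.

## 4 Exact Exponents

We begin with a large population.

**Theorem 2.** *Fix $k\ge2$. As $n\to\infty$,*
$$G(n,\infty,k)=n^{1-c_k+o(1)}\quad\text{with}\quad c_k=\frac{\big(k+(k-2)\sqrt{2k-1}\big)^2}{k(k-1)},$$
*and $H(n,\infty,k)=n^{1-k+o(1)}$.*

**Discussion.** The first values are $c_2=2$, $c_3=7/3+\sqrt5$, $c_4\approx7.19$ and $c_5=9.8$, and $c_k\sim2k$ for large $k$. So even when a Condorcet winner exists, it is a 3-GCW with probability only $n^{-1/3-\sqrt5+o(1)}$.

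The same calculation tells us how many rankings are needed before a sample inherits the GCW of the model that generated it.

**Corollary 1.** *Fix $k\ge2$ and $\theta>0$. Draw the $m$ rankings from a multinomial logit model in which arm 1 has choice weight $(1+\Delta)/(1-\Delta)$ and all others have weight 1, where $m\Delta^2=\theta\log n$. Let $m\to\infty$ and then $n\to\infty$. The probability that the sample has a $k$-GCW tends to 1 if $\theta>k^2c_k/(4k-2)$, and to 0 if $\theta<k^2c_k/(4k-2)$.*

The threshold is $4/3$ for $k=2$ and about $13.6$ for $k=5$. We next fix the population.

**Theorem 3.** *Fix $m\ge8$, and let $\mu=\min_t(t+m/t)$ over positive integers $t$. Uniformly in $m<k\le n$,*
$$G(n,m,k)=\Theta\big(n^{2-\mu}\big),$$
*with constants depending only on $m$.*

For a square $m$ the exponent is $2-2\sqrt m$. For Condorcet winners, it stays above $-1$ for every odd $m$ [5].

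**Remark 1** (The limits do not commute). *For fixed $m$ and $k$ we have $G(n,m,k)=\Omega(n^{1-k})$, as shown in Appendix E. Since $c_k>k$ for $k\ge3$, the exponent then depends on the order in which $m$ and $n$ tend to infinity.*

**Proof Ideas.** In a large population, the rescaled margin of an arm over a rival is Gaussian. In sets of size $k$, the part due to the arm's own utilities has variance $1/(2k-1)$. In units of $\sqrt{2\log n}$, the strongest rival subtracts $\sqrt{k/((k-1)(2k-1))}$, and the best $k-2$ spoilers subtract a further $(k-2)/\sqrt{k(k-1)}$. The Gaussian cost of overcoming both is $c_k\log n$.

In a fixed population, each consumer who does not rank the arm near the very top can be removed by a separate spoiler. If $t$ consumers rank the arm first, it must then prevent any rival from beating it on $t$ of the others. These two requirements have probabilities of order $n^{-t}$ and $n^{-(m-t)/t}$.

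## 5 Selecting a Subset of Arms

**Theorem 4.** *Let $m\to\infty$ and then $n\to\infty$. With probability tending to 1:*

1. *some set of $(1-o(1))n$ arms has a 3-GCW;*
2. *no set of more than $n^{0.999}$ arms has a 4-GCW.*

**Discussion.** A $k$-GCW is also a GCW for every smaller size, so the theorem covers all $k$. Under impartial culture, a GCW for pairs and triples is prevented only by a few exceptional arms. From $k=4$ on, the obstruction is present in every large subset. We have not optimized the exponent $0.999$.

**Proof Ideas.** Discarding unusual arms removes the effects of individual rivals, but their interactions remain. For triples, the best of the $n$ candidates overcomes all but $o(n)$ of these interactions. For sets of four, it does not.

## 6 Conclusion

We have determined how rare a generalized Condorcet winner is under impartial culture, up to constants in the exponent for all parameters, and with exact exponents in the two classical limits. Impartial culture is a benchmark, and these results are not predictions about particular datasets. We have not determined the constant in $e^{-\Theta(n)}$, or the exact exponent of the largest subset with a $k$-GCW for $k\ge4$.

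# Supplementary Material

## A Organization

Appendices B and C prove the two directions of Theorem 1. Appendix D proves Theorem 2 and Corollary 1. Appendices E and F prove Theorems 3 and 4. Appendix G states the standard inequalities we use.

In Appendices B, C and E, the candidate is arm 1 and the other arms are *rivals*. We put $y_v=1-U_{v,1}$. Given $y=(y_v)$, consumer $v$ prefers a given rival to arm 1 with probability $y_v$, independently over consumers and rivals.

## B Proof of Theorem 1: Lower Bounds on the Probability

**Lemma 1** (High ranks from everyone). *For an integer $1\le t\le m$, let $\delta=(2n)^{-1/t}/m$. Then $G(n,m,k)/n\ge\frac12n^{-t}\delta^{m-t}$.*

*Proof.* With probability $n^{-t}\delta^{m-t}$, the first $t$ consumers rank arm 1 first and all others have $y_v\le\delta$. Given this, a fixed rival is preferred to arm 1 by at least $t$ consumers with probability at most $(m\delta)^t=1/(2n)$. If no rival is, then in every set arm 1 gets at least $t$ votes and each rival gets fewer. ∎

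For $1\le h\le m$ and $0<\tau\le1$, define a law $\mathbb Q_{h,\tau}$ as follows. Choose $h$ *loyal* consumers uniformly at random, and draw their $y_v$ uniformly from $[0,\tau]$. Draw all other utilities as usual.

**Lemma 2** (Planting). *If $\mathbb Q_{h,\tau}(E)\ge1/2$, then*
$$\log\frac1{\Pr(E)}\le2h\log\Big(1+\frac h{m\tau}\Big)+2 .$$

*Proof.* Let $X=\#\{v:y_v\le\tau\}$. The density of $\mathbb Q=\mathbb Q_{h,\tau}$ is
$$\frac{\binom Xh}{\binom mh\tau^h}\le\Big(\frac X{m\tau}\Big)^h .$$
Since $\mathbf E_{\mathbb Q}X\le h+m\tau$, Jensen's inequality gives $\mathrm{KL}(\mathbb Q\,\|\Pr)\le h\log(1+h/(m\tau))$. Data processing gives $\mathrm{KL}(\mathbb Q\,\|\Pr)\ge\mathbb Q(E)\log(1/\Pr(E))-\log2$. ∎

**Lemma 3** (Winning at all scales). *Let $K\in[1,n]$ be real and $0\le t\le m$ an integer. There is an event $E$, determined by $y$, with*
$$\log\frac1{\Pr(E)}\le CK\log\frac{en}K+2t\log\Big(1+\frac{16tn}m\Big),$$
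*such that for every $y\in E$ the following hold together with conditional probability at least $5/8$:*

- *arm 1 beats every rival in every set of size at most $K$ containing both;*
- *at least $t/2$ consumers rank arm 1 first.*

*Proof.* **One scale.** Fix a real $J\in[2,n]$. Let $\phi_J(y)$ be the conditional probability that $N_{1|S}\le N_{b|S}$ for some $S\ni1$ with $J/2<|S|\le J$ and some rival $b\in S$. Lowering any $y_v$ can only help arm 1, so $E_J=\{\phi_J\le1/(4J)\}$ is a decreasing event.

Put $B=128J\log(en/J)$. There are at most $J(en/J)^J\le e^{B/64}$ pairs $(S,b)$. Let $h$ be the least integer in $[1,m]$ with $h\log(1+hJ/m)\ge B$, or $h=m$ if there is none. In either case
$$h\log(1+hJ/m)\le4B. \tag{B.1}$$
This is immediate for $h=1$. For $h\ge2$, it holds because $h-1$ fails the defining inequality and $h\le2(h-1)$.

Set $\tau=e^{-B/h}/(16J)$, fix $(S,b)$, and work under $\mathbb Q_{h,\tau}$. A loyal consumer fails to choose arm 1 with probability at most $J\tau$. So at least $h/4$ of them fail with probability at most $2^h(J\tau)^{h/4}=e^{-B/4}$. Otherwise the loyal consumers give arm 1 a lead of more than $h/2$ over $b$.

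If $h<m$, the other consumers contribute independent symmetric terms in $\{-1,0,1\}$ to $N_{b|S}-N_{1|S}$, with total variance at most $4m/J$. By Fact 2, their sum reaches $h/2$ with probability at most
$$\exp\Big(-\frac h4\log\Big(1+\frac{hJ}{8m}\Big)\Big)\le e^{-B/32}.$$

A union bound gives $\mathbf E_{\mathbb Q}\phi_J\le2e^{-B/64}\le2e^{-2J}\le1/(8J)$, so $\mathbb Q_{h,\tau}(E_J)\ge1/2$. By (B.1),
$$h\log\Big(1+\frac h{m\tau}\Big)\le B+16h\log(1+hJ/m)\le65B .$$
Lemma 2 now gives $\log(1/\Pr(E_J))\le CJ\log(en/J)$.

**First places.** Let $E^*$ be the decreasing event that at least $t$ consumers have $y_v\le1/(16n)$. By Lemma 2, $\log(1/\Pr(E^*))\le2t\log(1+16tn/m)+2$. Each such consumer ranks arm 1 first with conditional probability at least $15/16$. By Markov's inequality, at least $t/2$ do so with conditional probability at least $7/8$.

**Combining.** Let $E$ be the intersection of $E^*$ and the events $E_J$ for $J\in\{K,K/2,K/4,\dots\}$ with $J\ge2$. These scales cover all set sizes from 2 to $K$, and
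$$\sum_JJ\log\frac{en}J\le4K\log\frac{en}K,\qquad\sum_J\frac1{4J}\le\frac14 .$$
Harris's inequality (Fact 1) gives the bound on $\Pr(E)$. The conditional failure probability is at most $1/4+1/8$. ∎

*Proof of the upper bounds on $\log(n/G)$ and $\log(n/H)$.* Lemma 3 with $K=k$ and $t=0$ gives $\log(n/H)\le\log(n/G)\le CkL$. This suffices when $k\le\sqrt m$. Assume from now on that $k>\sqrt m$, so that $L=\log(en/\sqrt m)$.

Lemma 1 with $t=\lceil\sqrt m\rceil$, together with $\log n\le L+\frac12\log m$, gives
$$\log(n/G)\le C(\sqrt m\,L+m\log m). \tag{B.2}$$

For $H$, (B.2) suffices when $m\le3$. For $m\ge4$, apply Lemma 3 with $K=\sqrt m$ and $t=\lceil2\sqrt m\rceil\le m$. In a set with $|S|>\sqrt m$, the first places alone give $N_{1|S}\ge\sqrt m>m/|S|$. Hence $\log(n/H)\le C\sqrt m\,L$.

It remains to show $\log(n/G)\le C\sqrt m\,L^{3/2}$. Put $J=\lceil\sqrt{mL}\rceil$. The claim follows from (B.2) if $m<6400L$, and from the bound $CkL$ if $J\ge k$. So assume neither holds.

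Let $F$ be the event that $N_{b|S'}<20J$ for every set $S'$ of $J$ rivals and every $b\in S'$. It is independent of $y$. To bound its probability, put $\delta=\sqrt{L/m}$ and split the supporters of $b$ into two groups.

- The number of consumers with $U_{v,b}>1-\delta$ has mean at most $J$. By Fact 3, it reaches $10J$ with probability at most $e^{-13J}$. There are at most $n\le e^{2J}$ choices of $b$.
- The number who choose $b$ from $S'$ and have $U_{v,b}\le1-\delta$ has mean $m(1-\delta)^J/J\le Je^{-L}$. It reaches $10J$ with probability at most $e^{-10JL}$. There are at most $e^{2JL}$ pairs $(S',b)$.

Thus $\Pr(F)\ge7/8$. Adding arms cannot increase an arm's votes. So on $F$, every rival gets fewer than $20J$ votes in every set of size greater than $J$.

Apply Lemma 3 with $K=J$ and $t=40J\le m$. For $y\in E$, arm 1 is an $n$-GCW with conditional probability at least $5/8-1/8$. Since $tn/m\le80\sqrt L\,n/\sqrt m$, we have $\log(1/\Pr(E))\le CJL$. ∎

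## C Proof of Theorem 1: Upper Bounds on the Probability

Fix an integer $j\ge1$ and put $\Lambda=\log((n-1)/j)$. Throughout this appendix, $\Lambda\ge\Lambda_0$ for a sufficiently large absolute constant $\Lambda_0$. Let $R_0=120^2$.

**Searching for rivals.** Extend the rivals to an infinite i.i.d. sequence. A *search* sees $y$, examines the rivals in order, and accepts at most $3j$ of them. It may also give up. Its test for the current rival may be randomized, depends only on $y$ and the rivals already accepted, and must accept with probability at least $e^{-\Lambda/2}$.

Each accepted rival has the law of a fresh rival conditioned on passing the test. By Fact 3, the probability that a search goes beyond arm $n$ is at most
$$\Pr\big(\mathrm{Bin}(n-1,e^{-\Lambda/2})<3j\big)\le\exp(-je^{\Lambda/2}/8)\le e^{-j\Lambda}. \tag{C.1}$$

**Lemma 4** (Slightly stronger rivals). *If $j^2\Lambda\le R_0m$, then arm 1 is a $(j+1)$-SCW with probability at most $e^{-cj\Lambda}$.*

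*Proof.* Let $V=\{v:y_v\le1/(4j)\}$. Give up if $|V|>m/j$. This has probability at most $(e/4)^{m/j}\le e^{-j\Lambda/(3R_0)}$.

Put $\delta=\sqrt{j^2\Lambda/(R_0m)}\le1$. Describe a rival by the set of consumers who prefer it to arm 1. Let $\mathbb Q$ be the product law in which the inclusion probability $y_v$ is replaced by $(1+\delta)y_v$ for $v\in V$. Its likelihood ratio $D$ satisfies
$$\mathbf E_{\mathbb Q}D=\prod_{v\in V}\Big(1+\frac{\delta^2y_v}{1-y_v}\Big)\le e^{\Lambda/(3R_0)} .$$
Hence $\mathbb Q(D\le e^{\Lambda/4})\ge1/2$.

Accept a rival with probability $De^{-\Lambda/4}\mathbb 1[D\le e^{\Lambda/4}]$, until $j$ are accepted. The acceptance probability is at least $e^{-\Lambda/4}/2$. Given $y$, the accepted rivals are independent, each with law at most $2\mathbb Q$.

Against $j$ independent rivals with law $\mathbb Q$, and averaging over $y$, the consumers choose arm 1 independently, each with probability
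$$q=\frac1{j+1}-\int_0^{1/(4j)}\big[(1-x)^j-(1-x-\delta x)^j\big]\,dx\le\frac{1-\delta/64}{j+1}.$$
Here we used that the integrand is at least $j\delta x/2$. By Fact 3, the probability that the search does not give up and arm 1 gets more than $m/(j+1)$ votes against the accepted rivals is at most
$$2^j\exp\Big(-\frac{(\delta/64)^2\,m}{2(j+1)}\Big)\le2^je^{-cj\Lambda}.$$
Add the probabilities of giving up and of (C.1), and take $\Lambda_0$ large. ∎

**Lemma 5** (Targeted spoilers). *Let $R\ge1$ satisfy $120m\sqrt R\le j^2\Lambda$. Let $V$ be a possibly empty set of consumers, determined by $y$ and the rivals accepted so far, and suppose $(1-\delta)^{|V|}\ge e^{-\Lambda/6}$. There is a search that gives up with probability at most $e^{-j\Lambda/24}$, and otherwise accepts $2j$ further rivals such that:*

- *each has utility at most $1-\delta$ for every consumer in $V$;*
- *at most $j+j\Lambda/(6R)$ consumers outside $V$ prefer arm 1 to all of them.*

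*Proof.* Every test below includes the requirement on $V$. This requirement has probability at least $e^{-\Lambda/6}$ and is independent of the utilities outside $V$.

**First stage.** Accept $j$ rivals with no further condition. Let $A$ be the set of consumers outside $V$ who prefer arm 1 to all of them. Put $x_v=1+\log(1+R/(jy_v))$. Given $y$ and $V$, consumers outside $V$ belong to $A$ independently, with probabilities at most $e^{-jy_v}$. Therefore
$$\mathbf E\exp\Big(\frac12\sum_{v\in A}x_v\Big)\le\Big(1+\sqrt e\int_0^\infty e^{-jz}\Big(1+\sqrt{\tfrac R{jz}}\Big)dz\Big)^m\le e^{5m\sqrt R/j}\le e^{j\Lambda/24}.$$
Give up if $\sum_{v\in A}x_v>j\Lambda/6$. By Markov's inequality, this has probability at most $e^{-j\Lambda/24}$. Otherwise $|A|\le j\Lambda/6$, since every $x_v\ge1$.

**Second stage.** Sort $A$ by decreasing $x_v$ and cut it into blocks of $j$ consumers, the last possibly shorter. Call a block other than the first *open* if more than $j/R$ of its members still prefer arm 1 to all accepted rivals. Accept a rival if, in every open block, at least one such member prefers it to arm 1.

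Suppose $v$ has the largest $x_v$ in an open block, and put $z=jy_v/R$. The condition for this block holds with probability at least
$$1-e^{-z}\ge\frac z{1+z}\ge e^{-x_v}.$$
Moreover, $x_v$ is at most the average of $x$ over the preceding block. So all block conditions hold with probability at least $\exp(-\frac1j\sum_Ax_v)\ge e^{-\Lambda/6}$. The full test thus accepts with probability at least $e^{-\Lambda/3}$.

After $j$ acceptances no block is open. At most $j+|A|/R$ members of $A$ then still prefer arm 1. ∎

*Proof of the lower bound on $\log(n/H)$.* Let $j=\lfloor\epsilon s\rfloor$ for a small absolute constant $\epsilon$. If $j=0$, the trivial bound $\log(n/H)\ge\log n\ge L/3$ suffices. Otherwise $2j+1\le k$, $m\ge6j^2$ and $\Lambda\ge\max\{L,\Lambda_0\}$.

If $j^2\Lambda\le R_0m$, apply Lemma 4. If not, apply Lemma 5 with $V=\emptyset$ and $R=j^2\Lambda/m>R_0$. Except with probability $e^{-j\Lambda/24}+e^{-j\Lambda}$, it finds a set of size $2j+1$ in $[n]$ where the number of votes for arm 1 is at most
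$$j+\frac m{6j}\le\frac m{3j}\le\frac m{2j+1}.$$
In both cases $\log(n/H)\ge csL$. ∎

*Proof of the lower bound on $\log(n/G)$.* Let $\Psi$ be the minimum in Theorem 1. Since $G\le H$, we may assume $\Psi>C_1sL$ for a large absolute constant $C_1$. Then
$$s=\sqrt m,\qquad k>C_1\sqrt m,\qquad L>C_1^2,\qquad\sqrt m\log m>L .$$
In particular $m$ is large, $L\le m^{2/3}$, and $\Psi\le2m\log m$. Put
$$j=\Big\lfloor\tfrac1{20}\min\{k,\sqrt{mL}\}\Big\rfloor,\qquad\delta=\tfrac14\sqrt{L/m}.$$
Then $j\ge\sqrt m$, $\delta\le m^{-1/6}$ and $\Lambda\ge L/2\ge\max\{\Lambda_0,R_0\}$.

Give up unless at least $m/2$ consumers have $y_v\ge\delta$. Giving up has probability at most $2^m\delta^{m/2}\le e^{-(m\log m)/24}$.

Accept a rival $b$ with $U_{v,b}>1-\delta$ for at least $2j$ of these consumers. The relevant binomial has mean at least $m\delta/2\ge2j$, so this test accepts with probability at least $1/2$. Let $V$ consist of $2j$ such consumers. Then
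$$(1-\delta)^{2j}\ge e^{-4j\delta}\ge e^{-L/20}\ge e^{-\Lambda/6}.$$

Now apply Lemma 5 with $R=\Lambda$, which is allowed because $j^2\ge m$ and $\Lambda\ge R_0$. The resulting set, including arms 1 and $b$, has $2j+2\le k$ arms. All $2j$ consumers in $V$ choose $b$, while arm 1 gets at most $7j/6$ votes. Hence
$$G/n\le e^{-(m\log m)/24}+e^{-j\Lambda/24}+e^{-j\Lambda}\le e^{-c\Psi}.\qquad∎$$

## D Proof of Theorem 2 and Corollary 1

**The Gaussian limit.** Let $U=(U_1,\dots,U_n)$ be one consumer's utilities. Let $W$ be the centered Gaussian process on mean-zero functions of $U$ with $\mathbf E[W(f)W(f')]=\mathbf E[ff']$. Fix a candidate $a$, and for distinct $a,b\in S$ put
$$f_{S,b}=\mathbb 1[a\text{ tops }S]-\mathbb 1[b\text{ tops }S].$$
As $m\to\infty$, the margins $\sqrt m(P_{a|S}-P_{b|S})$ converge jointly to $W(f_{S,b})$. The SCW condition on $S$ concerns $\bar f_S$, the average of $f_{S,b}$ over $b$. All these limits are almost surely nonzero, so the probability of any event determined by their signs converges.

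**Second moments.** Let $|S|=j$ and $a\in T\subseteq S$ with $|T|=i$. Then
$$\mathbf E\big[\mathbf E[f_{S,b}\mid U_T]^2\big]=\begin{cases}2/(2j-i)&\text{if }b\in T,\\1/(2j-i)&\text{if }b\notin T.\end{cases} \tag{D.1}$$

To see this, replace the arms outside $T$ by independent copies to obtain $(S',b')$. The left side equals $\mathbf E[f_{S,b}f_{S',b'}]$. Put $u=|S\cup S'|=2j-i$. If $b\in T$, the product is the indicator that $a$ or $b$ tops the union. If $b\notin T$, the pairs of winners $(a,a)$, $(a,b')$, $(b,a)$, $(b,b')$ have probabilities $\frac1u,\frac1{uj},\frac1{uj},\frac2{uj}$, and the signed sum is $1/u$.

Next, $\mathbf E[f_{S,b}\mid U_a]=g_j(U_a)$, where $g_j(x)=(jx^{j-1}-1)/(j-1)$. Put $\xi_j=W(g_j(U_a))$. Direct integration gives
$$\mathbf E[\xi_j\xi_k]=\frac1{j+k-1}. \tag{D.2}$$

Conditioning first on $U_a$ and then on $U_b$ gives an orthogonal decomposition
$$W(f_{S,b})=\xi_j-\alpha_b-Y_{S,b},\qquad\alpha_b=-W\big(\mathbf E[f_{S,b}\mid U_a,U_b]-g_j(U_a)\big).$$
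We suppress the dependence of $\alpha_b$ on $j$. By (D.1), $\alpha_b$ has variance $\sigma^2$ and $Y_{S,b}$ has variance $(j-2)\rho^2$, where
$$\sigma^2=\frac j{(j-1)(2j-1)}\ \ge\ \rho^2=\frac1{j(j-1)} .$$

Define
$$M_j=\max_{|S|=j,\,b}\big(\xi_j-W(f_{S,b})\big),\qquad M_j'=\max_{|S|=j}\big(\xi_j-W(\bar f_S)\big).$$
These maxima are independent of $(\xi_2,\dots,\xi_k)$. In the limit, $a$ is a $k$-GCW exactly when $\xi_j>M_j$ for all $2\le j\le k$. The same holds for a $k$-SCW with $M'_j$.

**Lemma 6** (The strongest set). *Fix $j\ge2$. Put $\lambda=\sqrt{2\log n}$, $\gamma_j=\sigma+(j-2)\rho$ and $\gamma_j'=\sqrt{j/(2j-1)}$. Then $M_j/\lambda\to\gamma_j$ in probability, and $\Pr(M_j\le(\gamma_j-\epsilon)\lambda)=n^{-\omega(1)}$ for every $\epsilon>0$. The same holds for $M'_j$ and $\gamma'_j$.*

*Proof.* **Upper bound.** Write
$$\alpha_b+Y_{S,b}=\Big(1-\frac\rho\sigma\Big)\alpha_b+\Big(\frac\rho\sigma\alpha_b+Y_{S,b}\Big).$$
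The first term has standard deviation $\sigma-\rho$ and at most $n$ values. The second has variance $(j-1)\rho^2$ and at most $n^{j-1}$ values. Two union bounds give $M_j/\lambda\le\sigma-\rho+(j-1)\rho+o(1)=\gamma_j+o(1)$ with probability tending to 1.

**Lower bound.** Take $j-1$ disjoint parts of $\lfloor(n-1)/(j-1)\rfloor$ rivals each. The $\alpha_b$ are i.i.d., so the largest one in the first part is $(\sigma+o(1))\lambda$ in probability. Fix the maximizing $b$, and let $S$ consist of $a$, $b$ and one arm from each other part.

The variables $Y_{S,b}$ for sets of this form are independent of all the $\alpha$'s in the first part. If two such sets share $i$ arms besides $a$ and $b$, then by (D.1) their covariance is
$$\frac2{2j-2-i}-\frac1{j-1}.$$
This is convex in $i$, vanishes at $i=0$, and equals $(j-2)\rho^2$ at $i=j-2$. It is therefore at most $i\rho^2$. By Fact 4, the maximum of these variables is at least $((j-2)\rho-o(1))\lambda$ with probability tending to 1.

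**The SCW case.** If $S$ and $S'$ share $i$ rivals, the covariance of $\xi_j-W(\bar f_S)$ and $\xi_j-W(\bar f_{S'})$ is
$$\frac{j^2}{(j-1)^2}\Big(\frac1{2j-1-i}-\frac1{2j-1}\Big).$$
This is convex in $i$, vanishes at $i=0$, and equals $(\gamma_j')^2/(j-1)$ at $i=j-1$. A union bound and Fact 4 give $M'_j/\lambda\to\gamma'_j$.

**Lower tails.** Split the rivals into $\lceil\log^2n\rceil$ groups of size $n^{1-o(1)}$. The maxima within different groups are independent, because the underlying functions are centered and independent given $U_a$. For large $n$, each exceeds the stated threshold with probability at least $1/2$. All fail with probability at most $2^{-\log^2n}$. ∎

**Lemma 7** (The largest size dominates). *For $2\le j\le k$ we have $(j+k-1)\gamma_j\le(2k-1)\gamma_k$, and likewise for $\gamma'$.*

*Proof.* Put $p=2j-1$ and $q=2k-1$. We must show $(p+q)\gamma_j\le2q\gamma_k$, and may assume $k\ge3$. With $w_j=\sqrt{j/(j-1)}$,
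$$\gamma_j=w_j\Big(p^{-1/2}+1-\frac2j\Big)=\frac2{w_j}-w_j\big(1-p^{-1/2}\big).$$
The last expression decreases in $w_j$, and $w_j\ge w_k$. So $\gamma_j\le\gamma_k+w_k(p^{-1/2}-q^{-1/2})$. Also,
$$(p+q)\big(p^{-1/2}-q^{-1/2}\big)\le\frac{q-p}{\sqrt p}\le\frac{q-p}{\sqrt3}.$$
Finally $\gamma_k/w_k=q^{-1/2}+1-2/k\ge1/\sqrt3$, by direct evaluation for $k=3,4$ and because $1-2/k\ge3/5$ for $k\ge5$. Together these give $(p+q)\gamma_j\le(p+q)\gamma_k+(q-p)\gamma_k$.

For $\gamma'$ the claim is $(p+q)^2(1+1/p)\le4q(q+1)$. The left side is convex in $p$, and the inequality holds at $p=1$ and $p=q$. ∎

*Proof of Theorem 2.* By Lemma 6 and (D.2),
$$G/n\le\Pr\big(\xi_k>(\gamma_k-\epsilon)\lambda\big)+n^{-\omega(1)}=n^{-(2k-1)(\gamma_k-\epsilon)^2+o(1)}.$$

For the other direction, write $\xi_j=\frac{2k-1}{j+k-1}\xi_k+\eta_j$. By (D.2), the vector $(\eta_j)$ is independent of $\xi_k$, and its law does not depend on $n$. If $\xi_k\ge(\gamma_k+\epsilon)\lambda$, Lemma 7 gives $\xi_j\ge(\gamma_j+\epsilon)\lambda+\eta_j$ for all $j$. By Lemma 6, all the inequalities $\xi_j>M_j$ then hold with conditional probability tending to 1. Hence
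$$G/n\ge n^{-(2k-1)(\gamma_k+\epsilon)^2+o(1)}.$$
Let $\epsilon\to0$ and note that $(2k-1)\gamma_k^2=c_k$. The same argument applies to $H$, with $(2k-1)(\gamma'_k)^2=k$. ∎

*Proof of Corollary 1.* Take $a=1$. As $m\to\infty$, the ranking distribution tends to the uniform one. By the Lindeberg central limit theorem, the rescaled margins converge to $W(f_{S,b})+\sqrt{2\theta}\,\lambda/|S|$.

Lemma 7 implies $j\gamma_j\le k\gamma_k$, since $j(2k-1)\le k(j+k-1)$. The $\xi_j$ are bounded in probability. So by Lemma 6, arm 1 is a $k$-GCW with probability tending to 1 if $\sqrt{2\theta}>k\gamma_k$, and to 0 if $\sqrt{2\theta}<k\gamma_k$. This is the stated threshold.

Any other $k$-GCW is also one among arms $2,\dots,n$. That has limiting probability $G(n-1,\infty,k)\to0$. ∎

## E Proof of Theorem 3 and Remark 1

In this appendix, implicit constants may depend on $m$.

*Proof of Theorem 3.* Lemma 1 with the minimizing $t$ gives $G/n=\Omega(n^{1-\mu})$.

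For the upper bound, condition on $y$ and order the consumers so that $y_{(1)}\le\dots\le y_{(m)}$. Fix an integer $0\le t\le m/2$. Let $V$ be the last $t$ consumers and $\Pi_t=\prod_{v\in V}y_v$. We look for the following rivals.

- If $t\ge1$, a rival $b$ with $U_{v,b}>1-y_v/2$ for all $v\in V$. A given rival qualifies with probability $2^{-t}\Pi_t$.
- For each consumer in positions $t+1,\dots,m-t$, a rival that this consumer prefers to arm 1 and that has utility below $1/2$ throughout $V$. A given rival qualifies with probability at least $2^{-t}y_{(t+1)}$.

If all exist, then together with arm 1 they form a set of size at most $m+1\le k$. In it, arm 1 gets at most $t$ votes and some rival gets at least $t$. Putting $\zeta=\max_{0\le t\le m/2}\min\{y_{(t+1)},\Pi_t\}$, we obtain
$$G/n\le(m+1)\,\mathbf E\exp\big(-2^{-m}(n-1)\zeta\big).$$
Since $\mathbf Ee^{-x\zeta}=\int_0^\infty xe^{-xz}\Pr(\zeta\le z)\,dz$, it suffices to show that $\Pr(\zeta\le z)=O(z^{\mu-1})$ for $0<z<1$.

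Suppose $\zeta\le z$, and let $t$ be the number of consumers with $y_v\le z$. The case $t>m/2$ has probability $O(z^{\lfloor m/2\rfloor+1})$. This is enough, because $\mu-1\le2+m/3\le\lfloor m/2\rfloor+1$ for $m\ge8$.

If $t\le m/2$, then $y_{(t+1)}>z$, so $\Pi_t\le z$ and $t\ge1$. Summing over the choice of the $t$ consumers, this case has probability at most
$$\binom mt\,z^t\,\Pr\big(\Sigma\ge\log(1/z)\big),$$
where $\Sigma$ is the sum of the $t$ smallest of $m-t$ independent standard exponentials. By memorylessness, $\Sigma$ has the law of
$$\sum_{i=0}^{t-1}\frac{t-i}{m-t-i}\,E_i$$
with independent standard exponentials $E_i$.

If $t<m/2$, the first coefficient is strictly the largest. Conditioning on the other terms gives $\Pr(\Sigma\ge\log(1/z))=O(z^{(m-t)/t})$. The total exponent is $t+m/t-1\ge\mu-1$.

If $t=m/2$, all coefficients equal 1, and the case has probability $O(z^{m/2+1-\epsilon})$ for any $\epsilon>0$. This suffices because $m/2+1>2+m/3$. ∎

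*Proof of Remark 1.* Put $t=\lceil m/k\rceil$. With probability $\Omega(n^{-m/t})=\Omega(n^{-k})$, every consumer has $y_v\le(2n)^{-1/t}/m$. As in Lemma 1, with conditional probability at least $1/2$, each rival is preferred to arm 1 by at most $t-1<m/k$ consumers. In a set of size at most $k$, each rival then gets fewer than $m/k$ votes and arm 1 gets more. ∎

## F Proof of Theorem 4

We work in the Gaussian limit, with $\lambda=\sqrt{2\log n}$, and write $\xi_j^a$ to show the candidate. For $x\in S\setminus\{a,b\}$ put
$$\beta_x=-W\big(\mathbf E[f_{S,b}\mid U_a,U_x]-g_j(U_a)\big),$$
and define $Z_{S,b}$ by
$$W(f_{S,b})=\xi_j^a-\alpha_b-\sum_{x\in S\setminus\{a,b\}}\beta_x-Z_{S,b}.$$
The terms are orthogonal, and (D.1) gives their variances.

| $j$ | $\xi_j^a$ | $\alpha_b$ | $\beta_x$ | $Z_{S,b}$ |
|---|---|---|---|---|
| 3 | $1/5$ | $3/10$ | $1/20$ | $7/60$ |
| 4 | $1/7$ | $4/21$ | $1/42$ | $5/42$ |

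For fixed $a$ and $j$, the pairs $(\alpha_x,\beta_x)$ are independent over $x$. The function defining $Z_{S,b}$ has mean zero given $U_a$ and any one other utility. Hence two $Z$'s whose sets share at most one rival are uncorrelated.

*Proof of part 1.* Set aside $\lceil n/\log n\rceil$ arms. Among them keep only the arm $a$ that maximizes $\xi_3^a$. These variables are i.i.d., so with probability tending to 1 we have $\xi_3^a>0.44\lambda$. Since $\xi_2^a$ equals $\frac54\xi_3^a$ plus an independent Gaussian of fixed variance, also $\xi_2^a>0.44\lambda$ with probability tending to 1. The choice of $a$ is independent of the $\alpha$, $\beta$ and $Z$ terms whose rivals were not set aside.

Discard every rival whose $\alpha$ for $j=2$, or whose $\alpha$ or $\beta$ for $j=3$, exceeds $0.01\lambda$. The expected number discarded is $o(n)$. Then discard one rival from every triple with some $Z_{S,b}>0.4\lambda$. The expected number of such pairs $(S,b)$ is at most $n^{2-0.16\cdot60/7}=o(n)$.

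By Markov's inequality, $(1-o(1))n$ arms remain with probability tending to 1. Every remaining margin of $a$ is at least $(0.44-0.42)\lambda>0$. ∎

*Proof of part 2.* Take $j=4$ and $n'=\lfloor n^{0.999}\rfloor$. Since $7\cdot0.38^2>1$, with probability tending to 1 every arm $a$ has $\xi_4^a\le0.38\lambda$.

Call a rival $x$ *weak* for $a$ if $\alpha_x<-0.018\lambda$ or $\beta_x<-0.006\lambda$. The number of weak rivals is binomial, with mean at most $2n^{0.9985}$. By Fact 3, with probability tending to 1 it is at most $n'/2$ for every $a$.

On these events, suppose a set of more than $n'$ arms has a 4-GCW $a$. Then it contains a set $A$ of $\lceil n'/2\rceil$ rivals that are not weak. Positivity of the margins forces
$$Z_{S,b}<0.41\lambda\quad\text{for all }(S,b)\text{ with }S\setminus\{a\}\subseteq A. \tag{F.1}$$
We bound the probability of (F.1) for fixed $a$ and $A$.

Choose a prime $p$ between $\sqrt{n'}\log n$ and $2\sqrt{n'}\log n$, and put $h=\lfloor n'/(2p)\rfloor=n^{0.4995-o(1)}$. Identify a subset of $A$ with $[h]\times\mathbb F_p$. The graphs of affine functions give $p^2\ge n'\log^2n$ lines of $h$ arms each, and two lines share at most one arm. So the $Z$'s within different lines are independent.

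Split a line into three parts of size $\lfloor h/3\rfloor$. Choose $b$ from the first part and one spoiler from each of the others. By (D.1), the covariance of two distinct resulting $Z$'s is:

- $3/70$ if they share $b$ and one spoiler;
- $1/105$ if they share both spoilers;
- $0$ otherwise.

Fact 4 therefore applies with $r=3$ and $\rho^2=5/126$. With probability tending to 1, the maximum on the line is at least
$$\big(\sqrt{0.4995\cdot5/14}-o(1)\big)\lambda>0.42\lambda .$$
Thus (F.1) has probability at most $2^{-n'\log^2n}$ for large $n$. There are at most $n^{n'+1}$ choices of $(a,A)$, and a union bound completes the proof. ∎

## G Technical Facts

**Fact 1** (Harris). *For decreasing events $E_i$ of independent real random variables, $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.*

**Fact 2** (Bennett). *A sum of independent mean-zero variables, each at most 1, with total variance at most $\sigma^2$, reaches $x>0$ with probability at most $\exp(-\frac x2\log(1+x/\sigma^2))$.*

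**Fact 3** (Binomial bounds). *Let $X$ be binomial.*

- *If $\mathbf EX\le\nu\le x$, then $\Pr(X\ge x)\le e^{x-\nu}(\nu/x)^x$. For $\nu=(1-\epsilon)x$, this is at most $e^{-\epsilon^2x/2}$.*
- *If $\mathbf EX\ge\nu$, then $\Pr(X\le\nu/2)\le e^{-\nu/8}$ and $\Pr(X\ge\lfloor\nu\rfloor)\ge1/2$.*

**Fact 4.** *Fix $r$ and $\rho$. Let $(Z_x)_{x\in[h]^r}$ be centered and jointly Gaussian, each with variance $r\rho^2$. Suppose the covariance is at most $i\rho^2$ whenever two indices agree in exactly $i$ coordinates. Then as $h\to\infty$, with probability tending to 1,*
$$\max_xZ_x\ge(r\rho-o(1))\sqrt{2\log h}.$$

*Proof.* Let $Z'_x=\rho\sum_{i=1}^rg_{i,x_i}$, with independent standard Gaussians $g_{i,l}$. This family has the same variances as $Z$ and covariances at least as large. By Slepian's inequality, $\max Z$ stochastically dominates $\max Z'=\rho\sum_i\max_lg_{i,l}$. Each of these $r$ maxima is $(1+o(1))\sqrt{2\log h}$ in probability. ∎
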